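# Capacity and electrical resistance of bacterial cables and biofilms with state information at the receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra computed the capacity of a bacterial cable with full channel state information (CSI) after replacing its cells by a single electron queue. This paper keeps one queue per cell, lets electrons hop along an arbitrary finite network, and asks whether an electrical measurement determines the capacity. The decoder has CSI throughout. A network is called *Ohmic* if hopping is unbiased and each cell releases electrons in proportion to how clogged it is. The capacity of an Ohmic network fed at one cell is shown to be an explicit function $\Omega(R)$ of its effective resistance $R$, attained without CSI at the encoder. For chains of cells, including the single queue, encoder CSI strictly increases capacity unless the chain is Ohmic. Biased chains of one-electron cells are treated next, with $R$ the reciprocal of the saturation current. Their capacity lies between $\Omega(R)$ and $2\Omega(R)$ if no link is biased towards the donor, and is at most $\Omega(R)$ if no link is biased towards the acceptor. These constants are sharp. Finally, the capacity region of an Ohmic network with any number of signaling donors and acceptors is obtained from Kirchhoff's laws.

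## I. Introduction

Bacteria in cables and biofilms pass electrons from cell to cell, from an electron donor to an electron acceptor. Michelusi and Mitra [1] viewed this flow as a communication channel. An encoder sets the intensity at which electrons are offered, and the cable accepts a fraction of them that shrinks as it *clogs*. The number of states grows exponentially with the number of cells, so they treated the whole cable as one birth–death queue. They expressed its full-CSI capacity as the value of a Markov decision process, and showed that the optimal intensity never exceeds the *myopic* one, which maximizes the instantaneous information rate.

A cable is also an electrical conductor, and the current it carries is easier to measure than its microscopic rates. In this paper we ask how much that current says about capacity when the cells are kept separate. Each cell is modeled as a queue of the kind used in [1]. We call a network of such cells *Ohmic* if its hopping rates are symmetric and the release rate of each cell is proportional to the fraction of offered electrons that it refuses. The second condition is automatic for cells that hold one electron.

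We obtain four results, all with CSI available to the decoder.

1. The capacity of an Ohmic network fed at one cell depends on the network only through its effective resistance $R$. It has a closed form $\Omega(R)$ and needs no encoder CSI (Theorem 1).
2. For any network, we give a linear criterion that decides whether encoder CSI increases capacity. For a chain, it does so exactly when the chain is not Ohmic (Theorem 2). This includes the model of [1].
3. Among chains of one-electron cells with a given saturation current, forward bias raises capacity by a factor of at most two, which is sharp. Backward bias lowers it (Theorem 3).
4. For an Ohmic network with several signaling donors and acceptors, we find the whole capacity region. Feedback does not enlarge it (Theorem 4).

The example of [1] shows a gain of about 9% over myopic signaling, which is attributed there to CSI. In the operating regime described in [1], we show that encoder CSI accounts for less than 0.01%.

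The capacity of the Poisson channel is due to Kabanov [4] and Davis [5], and Wyner [6] developed the slotted treatment. The analysis of [1], surveyed in [3], combines this treatment with the theory of Markov channels in [7]. The closest earlier results concern receptors. Thomas and Eckford found the capacity of a two-state receptor [8], whose continuous-time limit is the function $\Omega$ used here, and that of identical independent receptors [9]. They also proved that i.i.d. inputs are optimal when a single transition depends on the input [10]. In our networks the cells interact, and exponentially many transitions depend on the input.

A numerical example in [9] shows feedback beating i.i.d. inputs. Such a comparison does not show that feedback increases capacity, because inputs with memory can sometimes imitate a feedback policy [11]. Theorem 2 compares against all codes. Multi-user Poisson channels in which intensities add at a receiver are studied in [12], [13]. Our users interfere through clogging instead.

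We borrow several tools. The hopping rates are of the misanthrope type [14]. Their linearity in the mean in the Ohmic case is the classical gradient condition [15], and the link between hopping and resistor networks is standard [16]. The proof of Theorem 3 propagates submodularity through value iteration, as is done in queueing control [17]. The resulting inequality is a relative of the microscopic concavity of exclusion processes [18].

Section II sets up the model and Section III states the results. Section IV evaluates them on examples, and Section V concludes. All proofs are in the appendices.

## II. System Model

### A. Network model

Let $\mathcal V$ be a finite set of cells, with cell $1$ in contact with the donor. Cell $v$ holds $s_v\in\{0,\dots,K_v\}$ electrons, where $K_v\ge1$. It has a clogging function $A_v$ and a release function $\mu_v$. The state $S(t)$ starts from the empty configuration $0$. From state $s$:

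- an electron arrives at cell $1$ at rate $A_1(s_1)\lambda(t)$;
- an electron hops from $u$ to $v$ at rate $c_{uv}\,\mu_u(s_u)A_v(s_v)$;
- an electron exits from $v$ to the acceptor at rate $\gamma_v\,\mu_v(s_v)$.

Here $c_{uv},\gamma_v\ge0$, and the encoder chooses $\lambda(t)\in[\lambda_{\min},\lambda_{\max}]$, with $0<\lambda_{\min}<\lambda_{\max}$. As in [1], the ATP pools of the detailed model [2] are represented only through clogging.

**Assumption 1.** Each $A_v$ is non-increasing, with $A_v(0)=1$, $A_v(K_v)=0$, and $A_v(j)>0$ for $j<K_v$. Each $\mu_v$ has $\mu_v(0)=0$ and $\mu_v(j)>0$ for $j>0$, and is normalized by $\mu_v(K_v)=1$. Along links with $c_{uv}>0$, every cell is reachable from cell $1$ and can reach a cell with $\gamma_v>0$.

Every state can be reached from $0$ by filling the cells in order of decreasing distance from cell $1$. Every state can be emptied without arrivals by draining the cells in order of increasing distance from the acceptor.

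We write $Q$ for the generator of the hops and exits, and $A(s)=A_1(s_1)$. A state is *accepting* if $A(s)>0$. For such a state, let $\nabla f(s)=f(s+\delta_1)-f(s)$, where $\delta_v$ denotes one electron in cell $v$. Terms multiplied by a zero rate are read as zero.

A *cable* is a chain $\mathcal V=\{1,\dots,L\}$ whose only rates are

$$p_v=c_{v,v+1}>0,\qquad q_v=c_{v+1,v}\ge0,\qquad \gamma=\gamma_L>0.$$

The model of [1] is the case $L=1$, with $S_{\max}=K_1$ and output rate $\mu=\gamma\mu_1$.

**Definition 1.** A network is *Ohmic* if $c_{uv}=c_{vu}$ and $\mu_v=1-A_v$ for all $u,v$.

The cells of an Ohmic network may have different sizes and nonlinear clogging functions. Its conductance matrix $\mathbf G$ is defined by

$$(\mathbf G\phi)_v=\gamma_v\phi_v+\sum_u c_{uv}(\phi_v-\phi_u).$$

This matrix is symmetric and positive definite. The number $R=(\mathbf G^{-1})_{11}$ is the effective resistance between cell $1$ and the acceptor.

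### B. Codes and input profiles

A message $m$, uniform on $\{1,\dots,M\}$, is sent during $[0,T]$. The decoder observes the path $S(0{:}T)$. An encoder with CSI chooses $\lambda(t)$ as a predictable function of $m$ and the past states. A *blind* encoder assigns a fixed measurable waveform to each message. The corresponding capacities, in nats per unit time and for vanishing average error probability, are $C^*$ and $C_0\le C^*$.

With $\rho=\lambda_{\min}/\lambda_{\max}$, put

$$\lambda_{MP}=\frac{\lambda_{\max}}{e}\rho^{-\frac{\rho}{1-\rho}},\qquad x_0=\frac{\lambda_{\min}\ln(1/\rho)}{1-\rho},\qquad I(x)=x\ln\frac{e\lambda_{MP}}{x}-x_0. \tag{1}$$

The function $I$ is the chord of $x\ln x$ over $[\lambda_{\min},\lambda_{\max}]$, minus $x\ln x$. It is the information rate of binary signaling with mean $x$ in the absence of clogging. It is strictly concave, vanishes at both endpoints, and peaks at the myopic intensity $\lambda_{MP}$.

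A *profile* is a map $\bar\lambda$ from states to $[\lambda_{\min},\lambda_{\max}]$. Only its values on accepting states matter. The Markov chain with arrival rate $A\bar\lambda$ is irreducible, and we call its stationary law $\pi$. Its mean acceptance, current and information rate are

$$\bar A=\mathbb E_\pi[A],\qquad J=\mathbb E_\pi[A\bar\lambda],\qquad r(\bar\lambda)=\mathbb E_\pi[A\,I(\bar\lambda)].$$

## III. Capacity Analysis

We first extend the capacity formula of [1] to networks, with a converse in continuous time.

**Proposition 1.** *For every network, $C^*=\max_{\bar\lambda}r(\bar\lambda)$. The rate of a constant profile is achievable by a blind encoder, with a decoder that observes only the arrival times.*

The proof is in Appendix A.

The maximum has one variable for each accepting state. We compare it with the scalar problem

$$\Omega(R)=\max_{x\in[\lambda_{\min},\lambda_{\max}]}\frac{I(x)}{1+Rx},\qquad R\ge0. \tag{2}$$

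A maximizer $x_R$ is interior, and it also maximizes the strictly concave function $I(x)-\Omega(R)(1+Rx)$. It is therefore unique and satisfies $I'(x_R)=R\,\Omega(R)$. Since $I(x)-xI'(x)=x-x_0$, we get

$$x_R=\lambda_{MP}e^{-R\Omega(R)},\qquad \Omega(R)=x_R-x_0,\qquad Rx_R=W\big(R\lambda_{MP}e^{Rx_0}\big), \tag{3}$$

where $W$ is the Lambert function. By (2), every profile satisfies

$$r(\bar\lambda)\le\Omega(R)\,(\bar A+RJ), \tag{4}$$

with equality if and only if $\bar\lambda=x_R$ on all accepting states. It remains to control $\bar A+RJ$.

### A. Ohmic networks

Switch the donor off and let the network discharge from state $s$. Its expected *clogging time* is

$$\tau(s)=\mathbb E_s\int_0^\infty\big[1-A(S(t))\big]\,dt.$$

The discharge is absorbed at $0$, so $\tau$ is the unique solution of

$$-Q\tau=1-A,\qquad \tau(0)=0. \tag{5}$$

Thus $\nabla\tau(s)$ is the extra clogging time caused by one more electron.

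**Proposition 2.** *If $0\le R_-\le\nabla\tau\le R_+$ on the accepting states, then*

$$\Omega(R_+)\le C_0\le C^*\le\Omega(R_-).$$

In an Ohmic network, each accepted electron adds exactly $R$ to the expected clogging time, wherever the other electrons are. This leads to the first theorem.

**Theorem 1.** *An Ohmic network with effective resistance $R$ has*

$$C^*=C_0=\Omega(R)=\frac1R\,W\big(R\lambda_{MP}e^{Rx_0}\big)-x_0. \tag{6}$$

*Its unique optimal profile is the constant $\lambda_{MP}e^{-RC^*}$.*

Both statements are proved in Appendix B.

In this class, the reduction of intensity below the myopic value, established for one queue in [1], is exactly the factor $e^{-RC^*}$. By Rayleigh's monotonicity law [16], adding a symmetric link never lowers capacity. The theorem also shows how to lump an Ohmic network correctly: a single Ohmic queue has the same capacity if its largest output rate is set to $1/R$.

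As $R\to\infty$, we have $\Omega(R)\to0$, and (3) gives

$$R\,\Omega(R)\to\kappa=\ln(\lambda_{MP}/x_0).$$

An Ohmic cable with $p_v=q_v=p$ has $R=(L-1)/p+1/\gamma$, so $C^*\sim\kappa p/L$. The myopic rate is $(\lambda_{MP}-x_0)/(1+R\lambda_{MP})$. The ratio of capacity to this rate tends to $\kappa/(1-e^{-\kappa})$, which is unbounded as $\rho\to0$.

### B. When encoder CSI increases capacity

**Theorem 2.** *For every network, the following are equivalent:*

*(i) $C_0=C^*$;*

*(ii) some constant profile is optimal;*

*(iii) $\nabla\tau$ is constant on the accepting states.*

*For a cable, they are also equivalent to:*

*(iv) the cable is Ohmic.*

The proof is in Appendix C. It uses the fact that a blind encoder cannot react to a sudden discharge of the network, whatever memory its code has.

For the queue of [1], encoder CSI is therefore useless if and only if

$$A(s)+\frac{\mu(s)}{\mu(S_{\max})}=1\quad\text{for all }s. \tag{7}$$

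In a longer cable, one biased link is enough to give $C_0<C^*$.

### C. Biased cables

The redox potential along a real cable decreases towards the acceptor [3], so biased hopping is of interest. Consider a cable with $L\ge2$ and $K_v=1$ for all $v$. This is an exclusion process with arbitrary link rates.

Its *saturation current* $J_{\rm sat}$ is the stationary exit rate when cell $1$ is kept permanently full. We set $R=1/J_{\rm sat}$. For an unbiased cable this is the effective resistance.

**Theorem 3.** *Consider a cable of one-electron cells with saturation current $1/R$.*

*(a) If $p_v\ge q_v$ for all $v$, then $\Omega(R)\le C_0\le C^*\le2\,\Omega(R)$.*

*(b) If $p_v\le q_v$ for all $v$, then $C^*\le\Omega(R)$.*

*(c) In either case, $C^*=\Omega(R)$ if and only if $p_v=q_v$ for all $v$.*

*(d) For every choice of $\lambda_{\min}$ and $\lambda_{\max}$, the supremum of $C_0/\Omega(R)$ over the cables in (a) equals $2$.*

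The proof is in Appendix D.

One current measurement thus determines the capacity of such a forward-biased cable within a factor of two, whatever its length and disorder. By (c) and (d), no smaller factor is possible.

### D. Several transmitters

Replace the donor of an Ohmic network by $n$ terminals, at least one of them a donor. Terminal $k$ is attached to a cell $v_k$ and has an independent message. It has its own intensity range, which defines $I_k$ through (1).

A *donor* adds electrons to its cell at rate $a_k(s)\lambda_k(t)$, where $a_k(s)=A_{v_k}(s_{v_k})$. A *signaling acceptor* removes them at rate $a_k(s)\lambda_k(t)$, where $a_k(s)=\mu_{v_k}(s_{v_k})$. The passive exits $\gamma_v$ remain. The *history* is the state path, together with the terminal, if any, that caused each transition.

Given mean intensities $x=(x_1,\dots,x_n)$, form a circuit with conductances $c_{uv}$ between cells and $\gamma_v$ to ground. Connect $v_k$ through a conductance $x_k$ to potential $1$ if terminal $k$ is a donor, and to ground otherwise. The potentials $\varphi$ are the unique solution of

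$$(\mathbf G\varphi)_v=\sum_{\text{donors }k\text{ at }v}x_k(1-\varphi_v)-\sum_{\text{acceptors }k\text{ at }v}x_k\varphi_v. \tag{8}$$

Let $\alpha_k(x)$ be the voltage across the conductance $x_k$. It equals $1-\varphi_{v_k}$ for a donor and $\varphi_{v_k}$ for an acceptor.

**Theorem 4.** *The capacity region of an Ohmic network is*

$$\bigcup_x\big\{(r_1,\dots,r_n):\ 0\le r_k\le\alpha_k(x)\,I_k(x_k)\text{ for all }k\big\}, \tag{9}$$

*where each $x_k$ runs over the range of terminal $k$. It is achieved by blind encoders, with decoder $k$ observing only the transfer times of terminal $k$. It is not enlarged if each encoder sees the past history and each decoder is given the whole history and all the other messages.*

The proof is in Appendix E. No convex hull is needed in (9). For example, two donors attached to cell $1$ achieve exactly the pairs that satisfy $r_k\le I_k(x_k)/[1+R(x_1+x_2)]$ for some $x_1,x_2$.

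## IV. Numerical Results

Take $\lambda_{\min}=1$ and $\lambda_{\max}=10$, so that $\lambda_{MP}\approx4.7513$ and $x_0\approx2.5584$. Table I evaluates (6) for an Ohmic cable with $p_v=q_v=\gamma=20$. The last row concerns a channel with at least $2^{1000}$ states. The first row agrees with [9], which reports $3.57367$ for two independent receptors with these rates.

*Table I. Capacity and myopic rate of a uniform Ohmic cable.*

| $L$ | $R$ | $C^*$ | Myopic rate | Ratio |
|---|---|---|---|---|
| 1 | 0.05 | 1.787 | 1.772 | 1.01 |
| 10 | 0.5 | 0.734 | 0.650 | 1.13 |
| 100 | 5 | 0.1150 | 0.0886 | 1.30 |
| 1000 | 50 | 0.01228 | 0.00919 | 1.34 |

Next consider the most strongly clogged example of [1]. It has $S_{\max}=1000$, $A(s)=1-s/1000$, and $\mu(s)=0.6+0.8s/1000$ for $s\ge1$. Condition (7) fails, so $C_0<C^*$.

The gap is nevertheless very small. We have $A(s)+1.25\,\mu(s)=1.75$ for all $s\ge1$. Since $J=\mathbb E_\pi[\mu]$, every profile satisfies

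$$\bar A+1.25J=1.75\big(1-\tfrac37\pi(0)\big).$$

Apply (4) with $R=1.25$. It gives $C_0\ge(1-\frac37\pi(0))\,C^*$, where $\pi$ belongs to the constant profile $x=x_{1.25}$.

In [1], myopic signaling drives the queue into its upper half. This corresponds to $\lambda_{MP}\ge2$, which we now assume. Then (3) gives $x\ge2e^{-1.25x}$, so $x>0.75$. The ratio $\pi(s+1)/\pi(s)=xA(s)/\mu(s+1)$ therefore exceeds $1.11$ for $s<50$ and exceeds $1$ for $s<90$. Hence

$$\pi(0)<\frac1{41\cdot1.11^{50}}<\frac1{7500},\qquad C_0>(1-6\cdot10^{-5})\,C^*.$$

Almost all of the reported gain over myopic signaling is obtained by lowering a constant intensity.

## V. Conclusions

With CSI at the decoder, the capacity of an Ohmic network is a function of its resistance, and its multi-user capacity region follows from Kirchhoff's laws. Among cables, the Ohmic ones are exactly those for which encoder CSI has no value. For one-electron cells and a given saturation current, they have the least capacity among forward-biased cables and the greatest among backward-biased ones.

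As in [1], the decoder's CSI reveals when electrons enter the network. For a decoder that sees only the exit flow, our capacities are upper bounds. We have also not described the networks other than cables that satisfy condition (iii) of Theorem 2 in terms of their links.

## Appendix A: Proof of Proposition 1

We use the likelihood formula for point processes [19]. Suppose two jump processes have the same bounded predictable rates, except for one type of transition, whose rates are $a\lambda$ and $ax$. Their relative entropy on $[0,T]$ is $\mathbb E\int_0^T a\,\ell(\lambda,x)\,dt$. The expectation is under the first process, and $\ell(\lambda,x)=\lambda\ln(\lambda/x)-\lambda+x$. From (1), for $\lambda,x\in[\lambda_{\min},\lambda_{\max}]$,

$$\ell(\lambda,x)=I(x)+I'(x)(\lambda-x)-I(\lambda)\le I(x)+I'(x)(\lambda-x). \tag{10}$$

*Converse.* The function $r$ is continuous on a compact set. Let $\bar\lambda^*$ be any maximizer, and put $g=r(\bar\lambda^*)$. By irreducibility, there is a solution $V$ of the Poisson equation

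$$QV+A\big[I(\bar\lambda^*)+\bar\lambda^*\nabla V\big]=g. \tag{11}$$

In each accepting state, $\bar\lambda^*(s)$ maximizes $I(x)+x\nabla V(s)$. Otherwise we could change the profile in that state and increase the left side of (11) there. Averaging under the new stationary law would then give a rate larger than $g$. It follows that

$$\big[I'(\bar\lambda^*)+\nabla V\big](\lambda-\bar\lambda^*)\le0\quad\text{for all }\lambda\in[\lambda_{\min},\lambda_{\max}]. \tag{12}$$

Together, (10)–(12) give

$$QV+A\lambda\nabla V+A\,\ell(\lambda,\bar\lambda^*)\le g.$$

Let $P_m$ be the law of the path given message $m$, let $\bar P$ be the average of these laws, and let $P^*$ be the law of the chain with profile $\bar\lambda^*$. Dynkin's formula and the last inequality give $D(P_m\|P^*)\le gT+2\|V\|_\infty$. The mutual information between message and path is therefore

$$\frac1M\sum_mD(P_m\|P^*)-D(\bar P\|P^*)\le gT+2\|V\|_\infty-D(\bar P\|P^*). \tag{13}$$

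Fano's inequality yields $C^*\le g$.

*Achievability.* Fix a profile $\bar\lambda$. Let $\nu(\cdot|s)$ be the law on $\{\lambda_{\min},\lambda_{\max}\}$ with mean $\bar\lambda(s)$. Divide $[0,T]$ into slots of length $\Delta$, and draw independent variables $\zeta_{m,k}$, uniform on $[0,1]$. At time $t$ in slot $k$, message $m$ uses $\lambda_m(t)=\lambda_{\max}$ if $\zeta_{m,k}\le\nu(\lambda_{\max}|S(t^-))$, and $\lambda_m(t)=\lambda_{\min}$ otherwise.

Mark each arrival with the intensity in use. Fix a marked path with arrival times $t_i$ and marks $l_i$. Given the codeword, the density of this path is a factor that does not depend on the codeword, multiplied by

$$\prod_i l_i\,\mathbf 1\{\lambda_m(t_i)=l_i\}\cdot\exp\Big(-\int_0^TA(S(t))\lambda_m(t)\,dt\Big).$$

Average over the codeword, keeping the path fixed. For small $\Delta$ the times $t_i$ lie in distinct slots, so the product has mean $\prod_i l_i\,\nu(l_i|S(t_i^-))$. The integral has mean $\int_0^T A\bar\lambda\,dt$ and variance at most $T\Delta\lambda_{\max}^2$. The averaged density therefore converges pointwise as $\Delta\to0$.

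The limit is the density of the chain with profile $\bar\lambda$, with conditionally independent marks of law $l\,\nu(l|s)/\bar\lambda(s)$. By Scheffé's lemma, the convergence holds in total variation.

The decoder computes the scores

$$Z_m=\sum_i\ln\frac{\lambda_m(t_i)}{\bar\lambda(S(t_i^-))}.$$

In the limiting model, the ergodic theorem shows that the true score divided by $T$ tends to $r(\bar\lambda)$. A wrong codeword is independent of the path. Given a path whose arrivals lie in distinct slots, its score satisfies $\mathbb E\,e^{Z_m}=1$.

Choose $r',\epsilon>0$ with $r'+\epsilon<r(\bar\lambda)$, and let $M=\lceil e^{r'T}\rceil$. Decode to the unique message whose score exceeds $(r'+\epsilon)T$. The average error probability is at most

$$\mathbb P(\text{two arrivals share a slot})+\mathbb P\big(Z_{\rm true}\le(r'+\epsilon)T\big)+e^{-\epsilon T}.$$

This tends to zero when first $\Delta\to0$ and then $T\to\infty$. For a constant profile, the waveforms do not depend on the state and the scores depend only on the arrival times. ∎

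## Appendix B: Proofs of Proposition 2 and Theorem 1

For any profile, stationarity gives $\mathbb E_\pi[Q\tau+A\bar\lambda\nabla\tau]=0$. By (5), this reads $\bar A+\mathbb E_\pi[A\bar\lambda\nabla\tau]=1$. Hence

$$\bar A+R_-J\le1\le\bar A+R_+J.$$

Apply (4) with $R_-$ to all profiles, and its equality case with $R_+$ to the constant profile $x_{R_+}$. With Proposition 1, this proves Proposition 2.

Now let the network be Ohmic, and put $\phi_v(s)=1-A_v(s_v)$. The rate of hops from $u$ to $v$, minus the rate of the reverse hops, is

$$c_{uv}\big[\phi_u(1-\phi_v)-\phi_v(1-\phi_u)\big]=c_{uv}(\phi_u-\phi_v).$$

Applying $Q$ to the coordinate function $s_v$ therefore gives

$$Qs_v=-(\mathbf G\phi(s))_v. \tag{14}$$

Let $h=\mathbf G^{-1}\delta_1$. Since $\mathbf G$ is symmetric,

$$-Q\sum_vh_vs_v=h^{\mathsf T}\mathbf G\phi=\phi_1=1-A.$$

By uniqueness in (5), $\tau(s)=\sum_vh_vs_v$, and so $\nabla\tau=h_1=R$. Theorem 1 follows from Proposition 2, from (3), and from the equality case of (4). ∎

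## Appendix C: Proof of Theorem 2

Proposition 2 gives (iii)⇒(i), since $\nabla\tau(0)\ge0$. Appendix B gives (iv)⇒(iii). Three implications remain.

*(i)⇒(ii).* Suppose that no constant profile is optimal. An optimal profile then has $\bar\lambda^*(\sigma)\ne\bar\lambda^*(0)$ for some accepting state $\sigma$. Let $\Lambda$ bound the total transition rate in every state, and choose $0<\epsilon<1/4$ with

$$4\Lambda\epsilon<\Big|\ln\frac{\bar\lambda^*(\sigma)}{\bar\lambda^*(0)}\Big|. \tag{15}$$

Fix a sequence of $d$ hops and exits leading from $\sigma$ to $0$. Let $\omega>0$ be the product of their rates, multiplied by $\epsilon^d/d!$. Put $T_1=(\frac12,\frac12+\epsilon]$ and $T_2=(\frac12+\epsilon,\frac12+2\epsilon]$.

We define two events for paths on $[0,1]$. Both require that $S(\frac12)=\sigma$ and that $T_2$ contain exactly one transition, which is an arrival. The event $E_1$ also requires that $T_1$ contain no transition. The event $E_2$ requires instead that the transitions in $T_1$ be exactly the fixed sequence.

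For any initial state and any deterministic waveform,

$$\Big(\frac{P(E_1)}{A(\sigma)},\frac{P(E_2)}{\omega}\Big)=P\big(S(\tfrac12)=\sigma\big)\int_{T_2}\lambda(t)\,dt\cdot(\theta_1,\theta_2).$$

The factors $\theta_1,\theta_2\in[e^{-2\Lambda\epsilon},1]$ account for the absence of other transitions. This pair lies in the closed convex cone

$$\mathcal K=\{(a,b):\ a\le e^{2\Lambda\epsilon}b,\ \ b\le e^{2\Lambda\epsilon}a\}.$$

The same is then true for every mixture of waveforms.

Let $P_s^*$ be the law on $[0,1]$ of the chain with profile $\bar\lambda^*$, started at $s$. Its pair is a positive multiple of $(\bar\lambda^*(\sigma)\theta_1',\bar\lambda^*(0)\theta_2')$, with $\theta_1',\theta_2'$ in the same interval. By (15), this pair lies outside $\mathcal K$. So $P_s^*$ has positive total variation distance from the set of all mixtures. There are finitely many states. Pinsker's inequality thus gives $\eta>0$ such that $D(P\|P_s^*)\ge\eta$ for every $s$ and every mixture $P$ started at $s$.

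Consider a blind code and an integer $k$. Under $\bar P$, given the path up to time $k$, the path on $[k,k+1]$ is such a mixture, weighted by the posterior law of the message. Under $P^*$, its conditional law is $P^*_{S(k)}$. The chain rule gives $D(\bar P\|P^*)\ge\eta\lfloor T\rfloor$. By (13) and Fano's inequality, $C_0\le C^*-\eta$.

*(ii)⇒(iii).* Let the constant $x$ be optimal. It is interior because $C^*>0$, so (12) gives $\nabla V=-I'(x)$ on all accepting states. Equation (11) becomes

$$QV+(x-x_0)A=C^*.$$

At $s=0$ this says $x-x_0=C^*$, and hence $QV=C^*(1-A)$. By (5), $\tau=(V(0)-V)/C^*$, so $\nabla\tau$ is constant.

*(iii)⇒(iv) for a cable.* Let $Q_v$ be the generator of the exit and of the hops among cells $v,\dots,L$. We prove the following statement by induction on $v$.

$(H_v)$: There is a function $\tau_v=R_vs_v+\tau_{v+1}(s_{v+1},\dots,s_L)$, with $R_v$ constant, such that $-Q_v\tau_v=1-A_v(s_v)$.

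Condition (iii) gives $(H_1)$. Assume $(H_v)$ with $v<L$. Write $i=s_v$, $j=s_{v+1}$, $\xi=(s_{v+1},\dots,s_L)$ and $\delta=\delta_{v+1}$. For $j<K_{v+1}$, put

$$u(\xi)=R_v-\tau_{v+1}(\xi+\delta)+\tau_{v+1}(\xi).$$

The equation in $(H_v)$ reads

$$p_v\mu_v(i)A_{v+1}(j)u(\xi)-q_vA_v(i)\mu_{v+1}(j)u(\xi-\delta)-Q_{v+1}\tau_{v+1}(\xi)=1-A_v(i). \tag{16}$$

At $\xi=0$ it gives $p_v\mu_v(i)u(0)=1-A_v(i)$. Taking $i=K_v$ shows that $u(0)=1/p_v$, and then $\mu_v=1-A_v$.

Now take $i=0$ and $i=K_v$ in (16), for general $\xi$. This gives

$$-Q_{v+1}\tau_{v+1}(\xi)=q_v\mu_{v+1}(j)u(\xi-\delta), \tag{17}$$

$$p_vA_{v+1}(j)u(\xi)+q_v\mu_{v+1}(j)u(\xi-\delta)=1. \tag{18}$$

Induction on $j$ in (18) shows that $u(\xi)=u_j$ depends only on $j$. Thus $\tau_{v+1}$ is a function of $j$ plus a function of the later coordinates.

Evaluate (17) at $\xi=j\delta$, with $j\ge1$. The only possible transition moves one electron forward, at rate $p'\mu_{v+1}(j)$. Here $p'=p_{v+1}$, or $p'=\gamma$ if $v+1=L$. By the additive form just found, this transition lowers $\tau_{v+1}$ by $R_v-u_{j-1}-b$, where $b$ does not depend on $j$. Hence

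$$p'(R_v-u_{j-1}-b)=q_vu_{j-1},\qquad 1\le j\le K_{v+1}.$$

All the $u_j$ are therefore equal, and their common value is $1/p_v$.

Equation (18) now reads $A_{v+1}+(q_v/p_v)\mu_{v+1}=1$. At $j=K_{v+1}$ it gives $q_v=p_v$. Equation (17) then becomes $(H_{v+1})$, with $R_{v+1}=R_v-1/p_v$.

Finally, $(H_L)$ says that $\gamma R_L\mu_L=1-A_L$. The normalization of $\mu_L$ gives $\mu_L=1-A_L$. The cable is Ohmic. ∎

## Appendix D: Proof of Theorem 3

Let $\xi=(s_2,\dots,s_L)$, and let $\mathcal L$ be its generator when cell $1$ is kept full. For a function $U$ of $\xi$, write

$$u(\xi)=U(\xi|_{\xi_2=1})-U(\xi|_{\xi_2=0}).$$

**Lemma 1.** *There is a solution $U$ of*

$$\mathcal LU+\gamma\xi_L=J_{\rm sat} \tag{19}$$

*with $u\ge0$ and $p_1u(0)=J_{\rm sat}$. It satisfies $u\le u(0)$ in case (a), and $u\ge u(0)$ in case (b).*

*Proof.* Adjoin a counter $y$ of the exits. Describe $(\xi,y)$ by the heights

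$$z_v=y+\sum_{w>v}\xi_w,\qquad 1\le v\le L.$$

The process applies the following maps at constant rates, where $2\le v<L$.

| Map | Rate | Action on $(\xi,y)$ | Action on heights |
|---|---|---|---|
| $E$ | $p_1$ | $\xi_2\leftarrow1$ | $z_1\leftarrow z_2+1$ |
| $F_v$ | $p_v$ | $(\xi_v,\xi_{v+1})\leftarrow(\min,\max)$ | $z_v\leftarrow\min(z_{v-1},z_{v+1}+1)$ |
| $B_v$ | $q_v$ | $(\xi_v,\xi_{v+1})\leftarrow(\max,\min)$ | $z_v\leftarrow\max(z_{v-1}-1,z_{v+1})$ |
| $X$ | $\gamma$ | $y\leftarrow y+\xi_L,\ \xi_L\leftarrow0$ | $z_L\leftarrow z_{L-1}$ |

Let $\Lambda$ be the sum of these rates. Set $H_0=y$ and

$$\Lambda H_{n+1}=p_1H_n\circ E+\gamma H_n\circ X+\sum_{v=2}^{L-1}\big(p_vH_n\circ F_v+q_vH_n\circ B_v\big).$$

Then $H_n=y+U_n(\xi)$, where $U_{n+1}=PU_n+\gamma\xi_L/\Lambda$ and $P=\mathrm{Id}+\mathcal L/\Lambda$. The matrix $P$ is irreducible, and it is aperiodic because $X$ fixes the empty configuration. Hence $U_n-nJ_{\rm sat}/\Lambda$ converges to a solution $U$ of (19). Evaluating (19) at $\xi=0$ gives $p_1u(0)=J_{\rm sat}$.

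Each map preserves the coordinatewise order of the heights. Every $H_n$ is therefore non-decreasing in the heights, which gives $u\ge0$. It also gives

$$H_n(01)\ge H_n(10), \tag{20}$$

where only an adjacent pair $(\xi_v,\xi_{v+1})$ is displayed.

Call a function *submodular* if its mixed second differences in any two distinct coordinates of $\xi$ are non-positive. We show by induction that $H_n$ is submodular in case (a). This is clear for $H_0$. Suppose it holds for $H=H_n$.

The functions $H\circ E$ and $H\circ X=y+\xi_L+U_n(\xi|_{\xi_L=0})$ are submodular, because each fixes one coordinate and adds at most a linear term. Let $\Sigma_v$ exchange coordinates $v$ and $v+1$. Then

$$p_vH\circ F_v+q_vH\circ B_v=q_v(H+H\circ\Sigma_v)+(p_v-q_v)H\circ F_v.$$

The first term on the right is submodular, so it suffices to check $H\circ F_v$.

Raising one coordinate of the pair $(\xi_v,\xi_{v+1})$ raises exactly one coordinate of the sorted pair. A mixed difference of $H\circ F_v$ that involves at most one coordinate of the pair is therefore a mixed difference of $H$. The remaining mixed difference is

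$$H(11)+H(00)-2H(01)=\big[H(11)+H(00)-H(01)-H(10)\big]+\big[H(10)-H(01)\big].$$

It is non-positive by the induction hypothesis and (20). So $U$ is submodular, and $u(\xi)\le u(0)$.

In case (b), we show in the same way that all mixed differences are non-negative. We now write

$$p_vH\circ F_v+q_vH\circ B_v=p_v(H+H\circ\Sigma_v)+(q_v-p_v)H\circ B_v.$$

The only mixed difference of $H\circ B_v$ that is not a mixed difference of $H$ is

$$H(11)+H(00)-2H(10)=\big[H(11)+H(00)-H(01)-H(10)\big]+\big[H(01)-H(10)\big].$$

It is non-negative by the induction hypothesis and (20). Hence $u(\xi)\ge u(0)$. ∎

*Parts (a) and (b).* Regard $U$ as a function of the full state that ignores $s_1$. Arrivals do not change it. When $s_1=1$, we have $QU=\mathcal LU$. When $s_1=0$, the hop from cell $1$ to cell $2$ is unavailable and the reverse hop is available. Thus (19) gives

$$QU+\gamma s_L=J_{\rm sat}-A\,\Theta,\qquad \Theta=\big[p_1(1-\xi_2)+q_1\xi_2\big]u(\xi).$$

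Average this under the stationary law of any profile. The mean exit rate equals $J$, so $J=J_{\rm sat}-\mathbb E_\pi[A\Theta]$.

By Lemma 1, $0\le\Theta\le J_{\rm sat}$ in case (a), and $\Theta\ge J_{\rm sat}$ in case (b). Multiplying by $R$, we find that every profile satisfies

$$1\le\bar A+RJ\le1+\bar A\le2\quad\text{in case (a)},\qquad \bar A+RJ\le1\quad\text{in case (b)}.$$

The upper bounds on $C^*$ follow from (4). The lower bound on $C_0$ follows from the equality case of (4), for the constant profile $x_R$.

*Part (c).* An unbiased cable belongs to both cases, so it has $C^*=\Omega(R)$. Conversely, suppose that $C^*=\Omega(R)$. In case (a), this forces $C_0=C^*$. In case (b), it forces equality in (4) for an optimal profile, which must then be constant. In both cases Theorem 2 shows that the cable is unbiased.

*Part (d).* By (3), $Rx_R$ increases continuously from $0$ to $\infty$. Choose $R_*$ with $R_*x_{R_*}=1$, and put $x_*=1/R_*$. Then $\Omega(R_*)=I(x_*)/2$.

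Take $q_v=0$, $p_v=p$ and $\gamma=x_*$. Since $J_{\rm sat}\le\gamma$, we have $R\ge R_*$. The constant profile $x_*$ therefore gives

$$\frac{C_0}{\Omega(R)}\ge\frac{\bar A\,I(x_*)}{\Omega(R_*)}=2\bar A.$$

Under this profile, the current through each link is $p\,\pi(s_v=1,s_{v+1}=0)=J\le x_*$. As $p\to\infty$ with $L$ fixed, $\pi$ thus concentrates on the $L+1$ states of the form $0\cdots01\cdots1$. Let $|s|$ be the total number of electrons. Balancing the flow between the totals $j$ and $j+1$ gives

$$x_*\,\pi(|s|=j,\ s_1=0)=\gamma\,\pi(|s|=j+1,\ s_L=1).$$

Since $\gamma=x_*$, those $L+1$ states have equal limiting masses. All but one are accepting, so $\bar A\to L/(L+1)$. Letting $L\to\infty$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

*Achievability.* Fix $x$, and consider the irreducible chain in which terminal $k$ has constant intensity $x_k$. The stationary drift of each $s_v$ is zero. By (14), the stationary means of the $\phi_v$ solve (8). Hence $\mathbb E_\pi[a_k]=\alpha_k(x)$.

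Give each terminal an independent random codebook as in Appendix A, for the constant profile $x_k$. For a fixed marked history, the density is a product over terminals of factors of the form considered there. The same argument gives convergence in total variation as $\Delta\to0$. In the limiting model, the true score of terminal $k$ divided by $T$ tends to $\alpha_k(x)I_k(x_k)$.

This score uses only the transfer times of terminal $k$, and wrong codewords are independent of the history. The error bound of Appendix A thus holds for each decoder. A union bound over $k$ gives codebooks that work for all terminals at once.

*Converse.* Take a sequence of codes with feedback, with rates $r_k$, durations $T\to\infty$ and vanishing error probabilities. Let $\langle\cdot\rangle$ denote the average over time, messages and histories. Put

$$\bar\varphi_v=\langle\phi_v\rangle,\qquad \bar\alpha_k=\langle a_k\rangle,\qquad x_k=\frac{\langle a_k\lambda_k\rangle}{\bar\alpha_k}.$$

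Each $x_k$ lies in the range of terminal $k$. If $\bar\alpha_k=0$, choose it arbitrarily in that range.

Apply Dynkin's formula to the bounded function $s_v$, and use (14). This shows that $(\bar\varphi,x)$ satisfies equation (8) at $v$ with an error of at most $K_v/T$. Pass to a subsequence along which $(\bar\varphi,x)$ converges. The limit satisfies (8) exactly, so $\bar\alpha_k$ tends to $\alpha_k(x)$ at the limiting $x$.

Fix $k$. As a reference law for the history, let terminal $k$ use the constant intensity $x_k$ while the other terminals keep their encoders. This law depends on the other messages but not on message $k$. The mutual information between message $k$ and the history, given the other messages, is at most the mean relative entropy to this reference. By (10), that is at most

$$T\big\langle a_k\big[I_k(x_k)+I_k'(x_k)(\lambda_k-x_k)\big]\big\rangle=T\,\bar\alpha_kI_k(x_k).$$

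Fano's inequality gives $r_k\le\alpha_k(x)I_k(x_k)$ in the limit, with the same $x$ for every $k$. ∎

## References

[1] N. Michelusi and U. Mitra, "Capacity of electron-based communication over bacterial cables: the full-CSI case," arXiv:1501.03996, 2015.

[2] N. Michelusi, S. Pirbadian, M. Y. El-Naggar and U. Mitra, "A stochastic model for electron transfer in bacterial cables," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[3] N. Michelusi, J. Boedicker, M. Y. El-Naggar and U. Mitra, "Queuing models for abstracting interactions in bacterial communities," arXiv:1508.00942, 2015.

[4] Yu. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[5] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

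[7] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] P. J. Thomas and A. W. Eckford, "Capacity of a simple intercellular signal transduction channel," arXiv:1411.1650, 2014.

[9] P. J. Thomas and A. W. Eckford, "Shannon capacity of signal transduction for multiple independent receptors," arXiv:1604.03508, 2016.

[10] A. W. Eckford and P. J. Thomas, "The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors," arXiv:1804.04533, 2018.

[11] H. H. Permuter, H. Asnani and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] A. Lapidoth and S. Shamai, "The Poisson multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[13] L. Lai, Y. Liang and S. Shamai, "On the capacity bounds for Poisson interference channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

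[14] C. Cocozza-Thivent, "Processus des misanthropes," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[15] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*. Springer, 1999.

[16] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[17] R. R. Weber and S. Stidham, "Optimal control of service rates in networks of queues," *Adv. Appl. Probab.*, vol. 19, 1987.

[18] M. Balázs and T. Seppäläinen, "Fluctuation bounds for the asymmetric simple exclusion process," *ALEA Lat. Am. J. Probab. Math. Stat.*, vol. 6, 2009.

[19] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
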